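# Keys and Foreign Keys Have No Complexity Dichotomy in Repair Checking and Peer Data Exchange, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate which data complexities arise in peer data exchange systems whose only constraints are keys, foreign keys and NOT NULL constraints. A relation has at most two keys, one of which may contain the other. Our results hold both for the null-based repairs of Bertossi and Bravo and for subset repairs.

For a single peer we show that, unless P = NP, repair checking and consistent answering of an atomic query can be neither tractable nor hard for NP or coNP, and it is undecidable whether a schema is tractable. Under the Exponential Time Hypothesis, one fixed schema gives both problems complexity N^Θ(log N).

For two peers, one of which imposes its own keys and foreign keys on the data it receives, we prove an unconditional result: every nontrivial language in Π₂ᵖ is polynomial-time equivalent to peer consistent answering of an atomic query in some fixed system.

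## 1 Introduction

A *peer data exchange system* (PDES) consists of autonomous databases that use each other's data to answer queries. In the semantics of Bertossi and Bravo (2017), a peer combines its data with those of its neighbors and repairs the result, by deleting tuples or by inserting tuples with SQL nulls. It passes on its *core*, the set of facts that survive in all repairs. Two problems are therefore basic: recognizing a repair, and deciding whether a fact belongs to the core. Bertossi and Bravo prove that they are coNP-complete and Π₂ᵖ-complete in the worst case, and they identify syntactic classes with lower complexity.

A designer needs to know the complexity of the schema at hand. One would thus like a classification of schemas, at least for keys and foreign keys. There was reason to expect one. With one key per relation, both problems are tractable for subset repairs (Chomicki and Marcinkowski 2005). For primary keys and self-join-free conjunctive queries there is a decidable trichotomy (Koutris and Wijsen 2017). Moreover, keys and foreign keys look too weak to simulate a computation faithfully. They contain no constants or disjunctions, and they cannot force two values to differ.

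We show that no such classification exists, unless P = NP.

**Example 1.1.** Let F(A,B,E) have the keys A and AB. Let R(X,Y,Y′) have the key X and the foreign keys R[X,Y] ⊆ F[A,B] and R[X,Y′] ⊆ F[A,B]. Then Y = Y′ in every R-fact of a consistent instance. So foreign keys can impose equations on functions that are stored in tables.

Now suppose that tables store an element a₁ and functions s, d, t, π. Put aᵢ₊₁ = s(aᵢ), and impose the following equations at every x = aᵢ:

d(a₁) = s(a₁),  d(s(x)) = s(s(d(x))),  π(d(x)) = t(π(x)),  π(s(d(x))) = π(d(x)).

Then d(aᵢ) = a₂ᵢ, and π(aᵢ) depends only on ⌊log₂ i⌋. In an instance with N values, π takes at most log₂ N + 1 values on the aᵢ. Suppose that repairing the instance amounts to labeling these values, subject to pairwise restrictions. Then it amounts to finding a clique of logarithmic size, a problem believed to be neither tractable nor NP-hard. □

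In this work we develop this idea into the following results. All attributes are NOT NULL, and each relation has one key or two nested keys. The repairs are either null-based or subset repairs.

**(a) One peer.** Let f be computable in time polynomial in n, start at 1, and grow by 0 or 1 at each step. There is a schema for which atomic consistent answering and the complement of repair checking are both equivalent to finding cliques of size f(n) (Theorem 4.1). If P ≠ NP, it follows that neither problem has a dichotomy, and that the tractable schemas are not even recursively enumerable.

**(b) Two peers.** Every nontrivial language in Π₂ᵖ is polynomial-time many-one equivalent to peer consistent answering of an atomic query in a PDES with two peers (Theorem 5.1). Graph isomorphism, for example, has its own PDES of keys and foreign keys. The construction uses the passing of cores: the two peers read the same tables under different keys.

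Since keys and foreign keys are functional and inclusion dependencies, (a) also excludes a dichotomy for those classes. The main work lies in the upper bounds. They must hold on all instances, including those in which the intended encoding is ambiguous, incomplete or collapsed.

Section 2 fixes the setting. Section 3 compiles a small programming language into keys and foreign keys. Sections 4 and 5 treat one and two peers. Section 6 discusses related work, and Section 7 concludes. The proofs are in the Appendix.

## 2 The Basic Scenario

**Definition 2.1.** A *key schema* is a finite relational schema with the following constraints.

(a) Every attribute is NOT NULL.

(b) Every relation has one or two declared *keys*. These are nonempty sets of attributes on which no two distinct facts may agree.

(c) There are finitely many *foreign keys* R[Ā] ⊆ S[B̄], where Ā and B̄ are lists of distinct attributes and B̄ is a declared key of S. □

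As in SQL, one declared key may contain another. All these constraints belong to the classes allowed by Bertossi and Bravo. Instances are finite and may contain *null*. Consistent instances are null-free, and satisfaction on them is classical.

We recall the null-based semantics (Bertossi and Bravo 2017, Section 5), specialized to key schemas. The instance chase(D) extends D by repeatedly adding the fact that a violated foreign key requires, with *null* in the unreferenced attributes. We write ā ⊑ ā′ if ā results from ā′ by replacing zero or more components with *null*. The symmetric difference is denoted by Δ.

**Definition 2.2.** (a) J ≤_D J′ holds if J′ ⊈ chase(D), or if for every R(ā) ∈ Δ(D,J) there is R(ā′) ∈ Δ(D,J′) such that ā ⊑ ā′ and, when ā ≠ ā′, R(ā′) ∉ Δ(D,J).

(b) A *null-based repair* of D is a consistent J for which no consistent J′ satisfies J′ ≤_D J and J ≰_D J′.

(c) A *subset repair* of D is a maximal consistent subset of D. □

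**Proposition 2.1.** For a key schema, the null-based repairs of D are the consistent J ⊆ chase(D) for which Δ(D,J) is inclusion-minimal. In particular:

(a) Every subset repair is a null-based repair.

(b) A null-based repair inserts facts only into relations that some foreign key references on all their attributes. If there are no such relations, the two semantics coincide. □

We need only two cases of the PDES semantics.

- The *solutions* of a peer Q without neighbors are the repairs of its instance D(Q). Their intersection is Core(Q).
- Let P have Q as its only neighbor, and trust Q as much as itself. The constraints of P are sentences over the relations of both peers. Its solutions are the repairs of D(P) ∪ Core(Q) under these constraints, restricted to the relations of P.

A *peer consistent answer* is an answer in all solutions.

**Definition 2.3.** Let K be a fixed key schema with a unary relation Ans.

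- Check(K) asks, given D and J, whether J is a repair of D.
- Cert(K) asks, given D and c, whether Ans(c) belongs to every repair of D.

For a fixed PDES 𝔓 in which P owns Ans, PCA(𝔓) asks, given the peers' instances and c, whether c is a peer consistent answer from P to the query Ans(x). □

For a single peer, Check is the problem NeighborhoodSol of Bertossi and Bravo, and Cert is their InLocalCore for one predicate. "Equivalent" will mean equivalent under polynomial-time many-one reductions.

## 3 A General Framework for Computing with Keys

### 3.1 Programs

**Definition 3.1.** A *program* has finitely many function symbols, including a constant o, and finitely many *points*. A point C has a list x̄ of variables and a finite set T_C of terms over x̄. This set contains x̄ and o and is closed under subterms. The point also has finitely many rules, built from T_C, of two kinds:

- *calls* C′(t̄), where C′ is a point;
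- *conditions* t̄ = t̄′ → u = u′, whose premise may be empty.

A *model* interprets the function symbols as finite partial functions and the points as finite relations. Whenever C(ā) holds, all terms of T_C must be defined at ā, and all rules of C must be true at ā.

Each function symbol is either *given* or *guessed*. A program with guessed symbols has a point Start without variables. □

Unless we say otherwise, T_C is the least set that accommodates the rules. Our programs have a unary symbol s. The *chain* is H = {a₀, a₁, …}, where a₀ = o and aᵢ₊₁ = s(aᵢ). It is finite in every model in which it is defined.

A point *sweeps* x₁,…,x_d if, for each i, it calls itself with xᵢ replaced by s(xᵢ). If it holds when these variables equal o, then it holds when they range over H.

A predicate atom P(t̄) abbreviates g_P(t̄) = o, where g_P is a function symbol. A Datalog rule is then a condition. We use the following form of the theorem that Datalog captures polynomial time on successor structures (Papadimitriou 1985; Grädel 1992; see Dantsin et al. 2001).

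**Fact 3.1.** Represent a word of length n over a finite alphabet by the structure on {0,…,n} with First = {0}, Last = {n}, the successor relation Succ, and, for each letter σ, the set Letter_σ of positions i < n that carry σ. For every language in P, some negation-free Datalog program with these input predicates derives a nullary atom Goal exactly on the words of the language. The Datalog program is computable from a polynomially clocked machine for the language. □

The usual statement allows negated input atoms. They are unnecessary here, because the complements of the input predicates are definable from Succ, Last and the letters.

### 3.2 From programs to key schemas

**Definition 3.2.** Let Π be a program. A point C has the following *references*, where g⟨t̄; u⟩ stands for the demand g(t̄) = u.

1. For each term g(t̄) ∈ T_C, the reference g⟨t̄; g(t̄)⟩.
2. For each call C′(t̄), the reference C′⟨t̄⟩.
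3. For each condition t̄ = t̄′ → u = u′, the references h⟨x̄,t̄; u⟩ and h⟨x̄,t̄′; u′⟩, where h is a new symbol private to this condition.

If a term t is repeated in the list of a reference, we replace its later occurrences by distinct *copies* t¹, t², …. We then add one more copy t⁰ and the references ι⟨t; t⁰⟩, ι⟨t⁰; t⟩ and ι⟨t⁰; tʲ⟩ for each j ≥ 1. The *auxiliary* symbols h and ι will be declared given or guessed. If Π is declared *doubled*, every reference to a given symbol g is accompanied by the same reference to a new given symbol g*.

The key schema K(Π) contains the following.

(a) For each k-ary symbol g, a relation F_g(Z, A₁,…,A_k, B, E) with the keys ZA₁…A_k and ZA₁…A_kB. Its facts are *function facts*. The attribute E is never referenced.

(b) For each point C, a relation R_C with the attribute Z and one attribute for each term and each copy. Its key is Zx̄. Its facts are *rows*.

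(c) For each reference g⟨t̄; u⟩ of C, the foreign key R_C[Z,t̄,u] ⊆ F_g[Z,Ā,B]. For each reference C′⟨t̄⟩, the foreign key from R_C[Z,t̄] to the key of R_{C′}.

(d) If Π has a point Start, a relation Ans(Z) with key Z, the foreign key Ans[Z] ⊆ R_Start[Z], and F_g[Z] ⊆ R_Start[Z] for every guessed g. □

Every foreign key omits an attribute of its target, namely E or o. By Proposition 2.1, the two repair semantics coincide on K(Π), and facts containing *null* can be discarded.

Every key and foreign key starts with Z. An instance therefore splits into *slices*, one for each value of Z, which are repaired independently. We usually work in one null-free slice and suppress Z.

Let X be a set of function facts that satisfies the keys. A row is *valid for X* if X satisfies all its references to function symbols.

**Proposition 3.1.** (a) A row that is valid for X lists the values of its terms, under X, at its key. Its copies equal their originals, and the conditions of its point hold there. In particular, valid rows are determined by their keys, and every consistent slice defines a model.

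(b) Every model in which Start holds (if Π has that point) has a consistent *encoding*. The encoding has one row for each true C(ā), together with the function facts that these rows reference. Each value in such a function fact occurs in a row that references it. □

By (a), the rows of a slice D that are valid for X satisfy their keys. They have a largest subset cl_D(X) that satisfies the foreign keys between rows. Repeated deletion computes it in polynomial time.

### 3.3 Choices and repairs

**Definition 3.3.** The *given part* of a slice consists of its function facts for given symbols. A *choice* in D is a maximal subset of the given part that satisfies the keys. A choice X is *good* if some consistent J ⊆ D has given part X and contains a Start row. □

**Proposition 3.2.** If Π is doubled, one can compute in polynomial time a choice X₀ with the following property. Whenever X₀ satisfies all references of a row to given symbols, so does every choice. Hence, if Π has a point Start, all choices are good exactly when X₀ is good. □

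**Proposition 3.3.** Let Π have a point Start, and let D be a slice.

(a) The Ans-fact of the slice belongs to every repair if and only if it belongs to D and every choice is good.

(b) A consistent J ⊆ D fails to be a repair if and only if one of the following holds:

- (i) a single fact of D ∖ J can be added to J consistently;
- (ii) cl_D(X) ⊈ J, where X is the set of function facts of J;
- (iii) J has no Start row, and its given part is a good choice. □

## 4 Complexity of Repairs at a Single Peer

**Definition 4.1.** A function f : ℕ → ℕ is *admissible* if f(0) = 1, f(n+1) − f(n) ∈ {0,1} for all n, and f(n) is computable in time polynomial in n. The problem Clique_f asks, given a graph G and the word 1ⁿ, whether G has a clique of size f(n). □

**Theorem 4.1.** For every admissible f there is a key schema K_f such that, under either repair semantics, the following problems are equivalent:

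Clique_f,  Cert(K_f),  the complement of Check(K_f).

The schema is computable from a polynomially clocked machine for f. □

### 4.1 A program with few unknowns

We take K_f = K(Π_f) for the following program.

**Definition 4.2.** The program Π_f is doubled. Its only guessed symbol is the unary γ. Its points are Start, Grid(x₁,…,x_d) and Pair(x,y), where d is large enough for the rules below.

1. Start calls Grid(o,…,o) and Pair(o,o). Both Grid and Pair sweep all their variables.

2. Grid has the following conditions, where x, y, y′ stand for x₁, x₂, x₃:
   - Less(y,s(y)), and Less(y,y′) → Less(y,s(y′));
   - First(x,o) and Last(x,x);
   - Less(y,x) → Succ(x,y,s(y)), and Less(y,x) → Letter(x,y);
   - the Datalog rules of Fact 3.1 for the language {1ⁱ : f(i+1) = f(i)}, with the additional variable x as first argument of every atom;
   - Goal(x) → π(s(x)) = π(x).

3. Pair has no conditions, but T_Pair contains γ(π(x)) and γ(π(y)). □

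A finite chain must loop, and a loop can make the Datalog rules derive too much. For this reason every position x runs its own computation, on the positions before it. In the intended models only the last position can go wrong, and there the conclusion π(s(x)) = π(x) is harmless.

**Proposition 4.1.** (a) If the conditions of Grid hold on Hᵈ, then |π(H)| ≤ f(|H| − 1).

(b) For every n, they can be satisfied on H = {0,…,n} with o = 0, s(i) = min(i+1,n) and π(i) = f(i). The interpretation is computable in time polynomial in n. □

Thus an instance with N values leaves at most f(N) relevant values of γ to be guessed. Each Pair row restricts two of them.

### 4.2 Consequences for classification

**Corollary 4.1.** If P ≠ NP, there is a key schema K such that Check(K) is in coNP, Cert(K) is in NP, and neither problem is in P or NP-hard under polynomial-time Turing reductions. □

Diagonalization is not needed if we assume the Exponential Time Hypothesis (ETH).

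**Corollary 4.2.** For f(n) = ⌊log₂(n+1)⌋ + 1, both Check(K_f) and Cert(K_f) are solvable in time N^O(log N) on inputs of size N. Under ETH, neither is solvable in time N^o(log N). □

**Corollary 4.3.** If P ≠ NP, the set of key schemas K with Check(K) ∈ P is Σ⁰₂-complete, and the same holds for Cert. So neither the tractable nor the intractable schemas are recursively enumerable. □

**Remark 4.1.** The bound of two keys cannot be lowered for subset repairs. With one key per relation, both problems are in P (Chomicki and Marcinkowski 2005, Section 4.1). □

## 5 Complexity of Peer Consistent Answers

**Theorem 5.1.** Let L ∈ Π₂ᵖ be neither empty nor the set of all words. There is a PDES 𝔓 with two peers P and Q such that:

(a) Q has no neighbors, and its local constraints form a key schema.

(b) P owns only Ans and trusts Q as much as itself. Its constraints form a key schema on the relations of both peers.

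(c) Under either repair semantics, Core(Q) is computable in polynomial time, and PCA(𝔓) is equivalent to L. □

When the neighbor's core is computable in polynomial time, PCA(𝔓) belongs to Π₂ᵖ (Bertossi and Bravo 2017, Section 5.4). Among such systems, the theorem therefore realizes every possible nontrivial many-one degree.

After padding, we may assume that L ⊆ {0,1}*, that the empty word is not in L, and that

w ∈ L ⇔ ∀u ∈ {0,1}^|w| ∃v ∈ {0,1}^|w| φ(w,u,v),

where φ is decidable in polynomial time. We read (w,u,v) as a word over {0,1}³.

### 5.1 Guessing without disjunction

Conditions cannot say that a bit is 0 or 1. We use *worlds* instead. A world y is *dead* if y = o. At each position a world splits in two, and a live world must have a live part. Put c₀ = o and c₁ = s(o).

**Definition 5.1.** The program Π_L is not doubled. Its given symbols are o, s, λ and α. Here λ stores w and α stores u. All other symbols are guessed.

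The points are Start and World(y,x₁,…,x_d), with d large enough. Start calls World(c₁,o,…,o). World sweeps x₁,…,x_d and calls World(β_b(x₁,y),o,…,o) for b = 0, 1.

World has the following conditions for all b, b′, i, j, k ∈ {0,1}, where x, x′ stand for x₁, x₂.

- **W1.** β₀(x,y) = o ∧ β₁(x,y) = o → y = o.
- **W2.** Bit_b(β_b(x,y), x), and Bit_b(y,x′) → Bit_b(β_{b′}(x,y), x′).
- **W3.** First(y,o) and In(y,o);
 In(y,x) ∧ λ(x) = c_b → In(y,s(x));
 In(y,x) ∧ λ(x) = c_b → Succ(y,x,s(x));
 In(y,x) ∧ s(x) = x → Last(y,x).
- **W4.** In(y,x) ∧ λ(x) = cᵢ ∧ α(x) = cⱼ ∧ Bit_k(y,x) → Letter_{ijk}(y,x).
- **W5.** The Datalog rules of Fact 3.1 for ¬φ, with y as first argument of every atom.
- **W6.** Last(y,x) ∧ Goal(y) → y = o, and Last(y,x) ∧ λ(x) = c_b → y = o.

A model is *small* if Start holds, World holds exactly on {c₀,c₁} × Hᵈ, and the β_b and g_P take values in {c₀,c₁}. □

**Proposition 5.1.** Let o, s and λ be finite functions defined along the whole chain H. One can compute from them, in polynomial time, a word w such that:

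(a) If w ∈ L, then for every function α on H, with arbitrary values, o, s, λ, α extend to a small model.

(b) If w ∉ L, then for some α : H → {c₀,c₁} they extend to no model in which Start holds.

If n ≥ 1, o = 0, s(i) = min(i+1,n), λ(i) ∈ {0,1} for i < n, and λ(n) = n+1, then w = λ(0)…λ(n−1). □

### 5.2 The two peers

Part (b) holds whatever additional facts an instance contains. Part (a) is useful only if the instance contains the facts of every small model. These facts conflict with each other under the keys of K(Π_L). Peer Q, which does not impose those keys, can certify that all of them are present.

**Definition 5.2.** The *option relations* are the relations of K(Π_L) other than Ans, F_o, F_s and F_λ. Let r be their maximum arity.

(a) The program Π_ref is doubled, and all its symbols are given. It shares only o, s and λ with Π_L. Its points are Offer(q) and Full(q,x₁,…,x_r). Offer calls Full(q,o,…,o), and Full sweeps x₁,…,x_r. The set T_Full contains all λ(xᵢ).

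For every option relation T and every list ū of the appropriate length over {q, x₁,…,x_r, λ(x₁),…,λ(x_r)}, Full has a further reference T⟨ū⟩. Repetitions in ū are removed as in Definition 3.2. This reference becomes a foreign key from R_Full[Z,ū] to all attributes of T.

(b) Peer Q owns K(Π_ref) and the option relations. The only key that Q declares on an option relation consists of all its attributes.

(c) Peer P owns Ans. It imposes the constraints of K(Π_L) and the three foreign keys

F_α[Z,B] ⊆ R_Offer[Z,q],  R_Start[Z,c₀] ⊆ R_Offer[Z,q],  R_Start[Z,c₁] ⊆ R_Offer[Z,q].

On the remaining relations of Q it repeats Q's keys, and imposes no outgoing foreign keys.

Both peers declare all attributes NOT NULL. □

A value is *offered* in a slice if Core(Q) contains an Offer row with that key.

**Proposition 5.2.** Core(Q) is the same under both semantics and is computable in polynomial time. Suppose that, in some slice, the core defines o, s and λ along the whole chain H, and that q is offered. Then that slice of the core contains every option fact over H ∪ λ(H) ∪ {q}. □

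## 6 Related Work

Repairs and consistent answers were introduced by Arenas et al. (1999). Null-based repairs go back to Bravo and Bertossi (2006). The closest results to ours are those of Chomicki and Marcinkowski (2005). Besides the single-key case, they show that for functional and inclusion dependencies, subset repair checking is coNP-complete and consistent answering is Π₂ᵖ-complete. Worst-case bounds for further classes and problems appear in Afrati and Kolaitis (2009), ten Cate et al. (2012) and Mahmood et al. (2026). These results do not determine which complexities individual schemas can have.

Classifications are known in restricted settings. Koutris and Wijsen (2017) treat self-join-free queries under primary keys. Hannula and Wijsen (2022) add unary foreign keys and characterize first-order rewritability. Hannula and Hella (2019) classify a repair problem for unary inclusion dependencies. Fontaine (2015) and Lutz and Wolter (2015) explain the difficulty of broader dichotomies by relating them to constraint satisfaction. We know of no earlier result that excludes a dichotomy for repair checking, or for atomic queries, under functional and inclusion dependencies.

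Several ingredients of our proofs are known. Mitchell (1983) and Chandra and Vardi (1985) encode equations between functions as dependencies in order to prove that implication is undecidable. Nested keys serve related undecidability proofs in Fan and Siméon (2003) and Calì et al. (2003).

Our diagonalization is that of Ladner (1975). Bodirsky and Grohe (2008) and Chen et al. (2008) apply it to homomorphism and subgraph problems. Logarithmic cliques belong to the study of limited nondeterminism (Papadimitriou and Yannakakis 1996).

Theorem 5.1 is in the spirit of Feder and Vardi (1998), who show that certain fragments of existential second-order logic represent all of NP up to polynomial-time equivalence. Those fragments have disjunction and negation. The worlds that replace them here resemble the usual simulation of alternation by Horn rules.

## 7 Conclusions

Keys and foreign keys suffice to produce a whole range of intermediate repair problems at one peer, and all of Π₂ᵖ with two peers. Unless P = NP, any effective list of tractable classes of such schemas is incomplete.

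Our schemas use nested keys and NOT NULL constraints. We do not settle the case in which the declared keys of each relation are incomparable, or the case in which all non-key attributes are nullable. We also leave open repair checking for symmetric-difference repairs with arbitrary inserted values, and whether one peer suffices in Theorem 5.1.

## Appendix: Proofs of Results

**Proof of Proposition 2.1.** Let J and J′ be consistent, with J′ ⊆ chase(D). We claim that

J ≤_D J′ ⇔ Δ(D,J) ⊆ Δ(D,J′).

From right to left, take ā′ = ā. For the converse, let R(ā) ∈ Δ(D,J). If ā contains *null*, then R(ā) is in neither J nor J′. So it lies in D, and hence in Δ(D,J′). If ā is null-free, then ā ⊑ ā′ forces ā = ā′. This proves the claim.

If J ⊈ chase(D), then ∅ ≤_D J by definition, while J ≰_D ∅ by the claim. Since ∅ is consistent, J is not a repair.

If J ⊆ chase(D), then every J′ with Δ(D,J′) ⊆ Δ(D,J) is contained in D ∪ J, and so in chase(D). The claim then applies in both directions, which gives the characterization.

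Part (a) is immediate. For (b), a fact added by the chase is null-free only if its foreign key references all attributes of the target. □

**Proof of Proposition 3.1.** (a) The references to ι and the key of F_ι force t⁰ = ι(t) and tʲ = ι(t⁰) = t. So the copies tʲ, j ≥ 1, which are the ones substituted into references, equal their originals, and t⁰ is determined by t. By induction on terms, the references of type 1 force each remaining attribute to hold the value of its term.

If the premise of a condition holds, its two references to h have the same arguments. The key of F_h then gives u = u′. In a consistent slice, the references of type 2 also make all calls true.

(b) Form the rows from the values of the terms, and give every copy, including t⁰, the value of its original. Interpret ι as the identity and g* as g. Define each h as its references demand.

This defines a function. The arguments of h start with the key of the row, so distinct rows do not interfere. Within one row, the two argument lists coincide only if the premise holds, and then u = u′.

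Include the referenced function facts, with the value of o in attribute E. All keys and foreign keys now hold. □

**Proof of Proposition 3.2.** For each pair g, g* and each tuple ā, consider the sets of values that D contains for g(ā) and for g*(ā). Select one fact for each nonempty set, and select different values whenever possible. Call the result X₀.

If X₀ gives g(ā) = g*(ā) = b, then both sets equal {b}, and so every choice gives the same values. Since references to given symbols come in such pairs, the first claim follows.

If J witnesses that X₀ is good, replacing the given part of J by any other choice preserves consistency. □

**Proof of Proposition 3.3.** We first show:

(∗) If J ⊆ D is consistent, has no Start row, and has a good choice as its given part, then J is not a repair.

Let J′ witness that the choice is good. Having no Start row, J has no guessed function facts. So the function facts of J ∪ J′ are those of J′, and all rows of J ∪ J′ are valid for them. By Proposition 3.1(a), the union satisfies the keys. Unions preserve foreign keys. Thus J ∪ J′ is consistent and larger than J.

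(a) Given facts have no outgoing foreign keys. Hence the given part of a repair is a choice, and every choice is the given part of some repair.

If a choice is not good, such a repair has no Start row, and therefore no Ans-fact. If all choices are good, then by (∗) every repair has a Start row. By maximality it contains the Ans-fact whenever D does.

(b) Condition (i) is clearly sufficient. Condition (ii) is sufficient because J ∪ cl_D(X) is consistent, and (iii) is sufficient by (∗).

Conversely, let J ⊊ J′ ⊆ D with J′ consistent, and suppose that (i) and (ii) fail. Since (i) fails, the given part of J is a choice, and it is also the given part of J′.

Suppose J′ has no new guessed fact. Then its rows lie in cl_D(X) ⊆ J. The only new fact is the Ans-fact, which can be added alone, a contradiction.

So J′ has a new guessed fact, and hence a Start row. If J had a Start row, this guessed fact could be added alone. Therefore (iii) holds. □

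**Proof of Proposition 4.1.** (a) The conditions imply Less(aⱼ,aᵢ) for all j < i. So, for each i, the map j ↦ aⱼ is a homomorphism from the structure of 1ⁱ to the input predicates with first argument aᵢ. Datalog derivations are preserved by homomorphisms. Hence f(i+1) = f(i) implies Goal(aᵢ), and thus π(aᵢ₊₁) = π(aᵢ).

With m = |H| − 1 we have H = {a₀,…,a_m}. Along this sequence, π changes at most f(m) − f(0) times. So it takes at most f(m) values.

(b) Interpret the predicates by the least relations on H that are closed under their rules. Use n+1 as the value of g_P on false atoms. Then Less is the strict order together with the pair (n,n).

For i < n, the input predicates with first argument i form exactly the structure of 1ⁱ. The Datalog rules never mix different first arguments. So Goal(i) holds if and only if f(i+1) = f(i), and the last condition is satisfied at i. At n it is satisfied because s(n) = n. □

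**Proof of Theorem 4.1.** The schema is computable by Fact 3.1 and Definition 3.2.

*Good choices and cliques.* Let X be a choice in a slice D, and let N bound the number of values in D. We construct a graph that has a clique of size f(N) if and only if X is good.

The Start and Grid rows reference only given function symbols. For X to be good, D must contain a Start row valid for X, and cl_D(X) must contain the Grid row with key (o,…,o). If either test fails, output the empty graph.

Otherwise X and the Grid rows of cl_D(X) form a consistent slice. By Propositions 3.1(a) and 4.1(a), X defines the chain H and the function π on it, and k = |π(H)| ≤ f(N).

Now X is good if and only if there is a function γ on π(H) such that:

1. for each p ∈ π(H), D has an F_γ-fact assigning γ(p) to p;
2. for all a, a′ ∈ H, D has the Pair row with key (a,a′) determined by X and γ, and X satisfies its references to given symbols.

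Necessity follows from Proposition 3.1(a). For sufficiency, take X, the Start row, the Grid rows, one F_γ-fact for each p, and these Pair rows. They form a consistent slice.

Requirement 2 for (a,a′) involves only γ(π(a)) and γ(π(a′)). As vertices, take the pairs (p,b) such that γ(p) = b meets all requirements that involve p alone. For p ≠ p′, join (p,b) and (p′,b′) if these values meet all requirements that involve both p and p′.

The cliques of size k are exactly the required functions γ. Finally, add f(N) − k vertices adjacent to all other vertices.

*Reductions to Clique_f.* For Cert(K_f), Propositions 3.2 and 3.3(a) reduce the question to the presence of Ans(c) and the goodness of X₀ in slice c.

For Check(K_f), an input J that is not a consistent subset of D is not a repair. Otherwise J fails to be a repair if and only if some slice satisfies Proposition 3.3(b). Conditions (i) and (ii) can be tested in polynomial time. For (iii), construct the graph above for every slice in which J has no Start row, with a common N, and take the disjoint union.

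*Reductions from Clique_f.* Given (G,1ⁿ), take the interpretation from Proposition 4.1(b). With any function γ on {1,…,f(n)}, it extends to a model in which Start holds, Grid holds on Hᵈ and Pair holds on H².

Let J consist of the given facts and the Grid rows of its encoding, in a slice c. These do not depend on γ, and J is consistent. Obtain D by adding to J:

- the Start row and Ans(c);
- an F_γ-fact assigning v to p, for every p ∈ {1,…,f(n)} and every vertex v of G;
- for all i, j ∈ H, the Pair rows with key (i,j) and γ-values v, v′, where v = v′ is a vertex if f(i) = f(j), and vv′ is an edge otherwise.

There is just one choice. By requirements 1 and 2, it is good if and only if G has a clique of size f(n). By Proposition 3.3(a), this is equivalent to Ans(c) belonging to all repairs.

Every fact of D ∖ J is the Start row or requires it, directly or through an F_γ-fact. Together with (∗), this shows that J fails to be a repair exactly when the choice is good. □

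**Proof of Corollary 4.1.** Enumerate the polynomially clocked machines M₁, M₂, … and the polynomially clocked oracle machines O₁, O₂, ….

We describe a procedure that runs forever and controls a switch. Put f(0) = 1. Put f(n+1) = f(n) + 1 if the switch is on at step n, and f(n+1) = f(n) otherwise. The procedure may consult the values of f that are already defined. If it needs a later one, it idles until that value is defined. It can thus decide any instance of Clique_f by exhaustive search. Simulating n steps computes f(n), so f is admissible.

Round j consists of two searches.

1. With the switch on, search for an input on which Mⱼ disagrees with Clique_f.
2. With the switch off, search for a formula on which Oⱼ, with oracle Clique_f, disagrees with SAT.

Suppose a search of the first kind never ends. Then f(n) ≥ n − c for a constant c, so Clique_f is NP-hard. But Mⱼ decides it, and P = NP.

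Suppose a search of the second kind never ends. Then f is bounded, so Clique_f ∈ P. But Oⱼ reduces SAT to it, and again P = NP.

Hence all searches end. So Clique_f is in NP, but is neither in P nor NP-hard under Turing reductions. Apply Theorem 4.1. □

**Proof of Corollary 4.2.** The upper bound follows from Theorem 4.1 and exhaustive search for the clique.

Under ETH, 3-colorability of graphs with m vertices cannot be decided in time 2^o(m) (Impagliazzo et al. 2001). Split the vertices into k = ⌈√m⌉ groups of size at most k. Form the graph whose vertices are the proper colorings of single groups. Join colorings of different groups when they are compatible.

This graph has at most k·3ᵏ vertices, and it has a k-clique if and only if the input is 3-colorable. For n = 2^(k−1) − 1 we have f(n) = k. Theorem 4.1 now gives inputs of size N = 2^O(√m), for which N^o(log N) = 2^o(m). □

**Proof of Corollary 4.3.** Both problems are decidable uniformly in K. Membership in P says that some clocked machine is correct on all inputs, which is a Σ⁰₂ statement.

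The set of indices e for which the recursively enumerable set W_e is finite is Σ⁰₂-complete (Soare 1987). Given e, modify the procedure in the proof of Corollary 4.1. Before round j it waits, with the switch off, until j elements of W_e have been enumerated. A clocked machine for the resulting f is computable from e, and hence so is K_f.

As before, every search that starts also ends. If W_e is finite, the switch eventually stays off. Then f is bounded and Clique_f ∈ P. If W_e is infinite, all rounds are completed and Clique_f ∉ P. Apply Theorem 4.1. □

**Proof of Proposition 5.1.** Fix words w⁺ ∈ L and w⁻ ∉ L.

If c₀ = c₁, then H = {o}. Making all guessed functions constantly o gives a small model for every α. Output w⁺.

Assume now that c₀ ≠ c₁. Call a ∈ H *labeled* if λ(a) ∈ {c₀,c₁}. Let I be the least set that contains o and contains s(a) for each labeled a ∈ I. The chain has at most one fixed point of s. There are three cases.

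1. I contains no fixed point. Output w⁺.
2. I contains a labeled fixed point. Output w⁻.
3. I contains an unlabeled fixed point. Let n be least such that aₙ is this point. Then a₀,…,aₙ are distinct, I = {a₀,…,aₙ}, and a₀,…,aₙ₋₁ are labeled. Output the word w with λ(aᵢ) = c_{wᵢ} for i < n.

The last assertion of the proposition is clear from case 3.

(b) In case 2, every model with Start satisfies Last(c₁,a) at the labeled fixed point a, by W3. Then W6 gives c₁ = o, a contradiction.

In case 3 with w ∉ L, choose u such that φ(w,u,v) fails for every v. Put α(aᵢ) = c_{uᵢ} for i < n, and α(aₙ) = c₀. Suppose that there is a model with Start.

Let y₀ = c₁. Given yᵢ ≠ o such that World holds on {yᵢ} × Hᵈ, condition W1 provides a bit vᵢ with

yᵢ₊₁ := β_{vᵢ}(aᵢ,yᵢ) ≠ o.

The calls make World hold on {yᵢ₊₁} × Hᵈ. By W2, Bit_{vᵢ}(yₙ,aᵢ) holds for all i < n.

By W3 and W4, the input predicates with first argument yₙ contain a copy of the structure of (w,u,v). So W5 gives Goal(yₙ). Since Last(yₙ,aₙ) holds, W6 gives yₙ = o, a contradiction.

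(a) We are in case 1, or in case 3 with w ∈ L. Let α be arbitrary. We first choose a function ν : H → {0,1}.

In case 1 any ν will do. In case 3, put uᵢ = 1 if α(aᵢ) = c₁, and uᵢ = 0 otherwise. Choose v with φ(w,u,v), and let ν(aᵢ) = vᵢ for i < n, with ν(aₙ) arbitrary.

In the dead world, put β_b(a,o) = o and make all predicates true. All conditions then hold for y = o.

In the world c₁, put β_b(a,c₁) = c₁ if b = ν(a), and β_b(a,c₁) = o otherwise. Let Bit_b(c₁,a) hold exactly when b = ν(a). Interpret the other predicates by the least relations closed under W3–W5. Use c₁ as the value of g_P on false atoms.

Conditions W1–W5 hold by construction, and it remains to check W6. In case 1, Last is empty in the world c₁. In case 3, Last holds only at the unlabeled element aₙ. Moreover, the input predicates are contained in those of the structure of (w,u,v). Since φ(w,u,v) holds, monotonicity of Datalog shows that Goal(c₁) is not derived. Thus W6 holds. □

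**Proof of Proposition 5.2.** Fix a slice D of D(Q), and let O be its set of null-free option facts. For a choice X with respect to Π_ref, let Y_X be the largest set of rows of Π_ref in D such that

J_X = X ∪ O ∪ Y_X

is consistent. It exists by Proposition 3.1(a), and repeated deletion computes it. Each J_X is a subset repair, and hence also a null-based repair.

Let J be any repair, under either semantics. By Proposition 2.1, it can insert only option facts. Its function facts for Π_ref form a choice X, since otherwise one more could be restored.

The union J ∪ J_X is consistent. Indeed, option facts never conflict at Q, and valid rows are determined by their keys. The union is obtained from J by restoring facts of D, so minimality gives J_X ⊆ J. Therefore the core of the slice is the intersection of all J_X.

By Proposition 3.2, Y_{X₀} ⊆ Y_X for every X. So this intersection consists of O, Y_{X₀}, and the function facts of Π_ref that conflict with no other null-free fact. It is computable in polynomial time.

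If q is offered, its Offer row belongs to J_{X₀}. The choice X₀ contains the core's facts for o, s and λ, so it defines the same chain and the same labels. Hence Full holds on {q} × Hʳ in J_{X₀}.

Every tuple over H ∪ λ(H) ∪ {q} of length at most r is an instance of one of the lists ū. The references of Full therefore put all the stated option facts in O. □

**Proof of Theorem 5.1.** Parts (a) and (b) hold by Definition 5.2, and Proposition 5.2 gives the claim about the core. Every foreign key of P omits an attribute of its target, so the two semantics coincide at P.

*Reduction of PCA(𝔓) to L.* Compute Core(Q). Its facts outside K(Π_L) satisfy P's keys and have no outgoing foreign keys at P. So they belong to every repair of D(P) ∪ Core(Q).

Take the null-free facts over K(Π_L) in slice c of this instance. Remove the F_α-facts and Start rows that violate the foreign keys into R_Offer, and call the result D′. By Proposition 3.3(a), c is a peer consistent answer if and only if Ans(c) ∈ D′ and every choice in D′ is good.

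The core satisfies the keys of F_o, F_s and F_λ, so all choices agree on o, s and λ. Output a fixed word outside L in each of the following cases:

- Ans(c) ∉ D′;
- o, s and λ are not defined along the whole chain;
- c₀ or c₁ is not offered.

This is correct, because in the last two cases no choice is good.

Otherwise output the word w of Proposition 5.1. By Proposition 5.2, D′ contains F_α-facts assigning c₀ and c₁ to each a ∈ H. So every choice defines α on all of H, with offered values, and every α : H → {c₀,c₁} comes from a choice.

If w ∉ L, then Propositions 5.1(b) and 3.1(a) give a choice that is not good.

If w ∈ L, let X be any choice. Take a small model for its function α, by Proposition 5.1(a), and consider its encoding.

The only term of World that involves α is α(x₁). So the values in any one row lie in H ∪ λ(H) ∪ {q} for a single offered q. By Proposition 3.1(b), the same holds for each function fact of the encoding.

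By Proposition 5.2, all rows and guessed facts of the encoding belong to the core. They belong to D′ as well, since c₀ and c₁ are offered. Together with X they form a consistent slice with a Start row. Thus X is good.

We conclude that c is a peer consistent answer if and only if w ∈ L.

*Reduction of L to PCA(𝔓).* Map the empty word to empty instances. For w of length n ≥ 1, put o = 0, s(i) = min(i+1,n), λ(i) = wᵢ for i < n, and λ(n) = n+1.

In one slice c, let D(Q) contain all option facts over {0,…,n+1}. Add the encoding of the model of Π_ref in which Offer holds on {0,1} and Full holds on {0,1} × {0,…,n}ʳ. Let D(P) = {Ans(c)}.

These instances have polynomial size. The instance D(Q) is consistent, so it is its own core. The first reduction maps this input back to w. Hence c is a peer consistent answer if and only if w ∈ L. □
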